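# The Price of an Unspecified Observation Process in Shared Random Effect Models for Longitudinal EHR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint models for electronic health records can link clinic visits, test orders and biomarker values through a shared Gaussian latent variable. We determine what is lost when the model for test orders is removed. We retain Poisson visits with a lognormal frailty of log-variance $\sigma^2$, and a biomarker mean that is linear in the log frailty. Two restrictions on ordering remain. High-frailty patients are tested at their first visit with probability bounded below. Given frailty and covariates, the time of the first test is uninformative about the biomarker residual and later visits.

Under design and moment conditions, the minimax rate for a baseline exposure effect from $n$ patients is
$$n^{-1/2}\exp\left[\{1+o(1)\}\frac{(\log\log n)^2}{4\sigma^2}\right].$$
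A closed-form estimator attains it, with valid Wald intervals, using biomarker values only from patients with at least $\log_2 n$ visits. The rate is unchanged when the loading $\theta$ of the biomarker on the latent variable is known and nonzero.

Exact normality produces a phase transition. Consider a Gaussian random-intercept submodel with residual intercept variance $\Sigma_b$, in which only the exposure effect and the ordering mechanism are unknown. For small $|\theta|\ge1/\log n$, the logarithm of $n$ times the squared minimax error is asymptotically the smaller of $\sigma^2\Sigma_b/(8\theta^2)$ and $(\log\log n)^2/(2\sigma^2)$. In this range, weakening the informativeness raises the cost until it reaches a ceiling.

## 1 Introduction

A laboratory value enters an electronic health record (EHR) only if the patient attends and a clinician orders the test. Both events may depend on health. The resulting distortions are called informative presence (IP) and informative observation (IO). The second selection is severe: among All of Us participants with a glucose record, the median share of visits with a measurement is 9.1% (Yang, Shi and Mukherjee, 2026).

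Much of the literature corrects for IP through a frailty shared by visits and outcomes (Liang, Lu and Ying, 2009; Zhou, Zhao and Sun, 2013). Du, Shi and Mukherjee (2025) add a regression for test ordering. The GIVEHR model of Yang et al. (2026) lets one Gaussian variable drive all three processes, with a probit mixed model for ordering.

This last construction raises a question. Every visit, tested or not, carries information about the variable that causes the selection. Can the visits replace the observation model, and at what cost? The answer matters because ordering practice differs between tests and clinicians, whereas one visiting model serves every biomarker.

We make two contributions. First, we construct an estimator that uses no observation model. It requires Poisson visiting, a positivity condition, and a first test that is uninformative given frailty and covariates. After the first test, ordering may depend on anything, including recorded values. The estimator is asymptotically normal, with effective sample size
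$$n_*=n\exp\{-L^2/(2\sigma^2)\},\qquad L=\log\log n,$$
up to powers of $\log n$. For a baseline exposure effect, no estimator improves the constant in this exponent, even when all outcome residuals are Gaussian. The loss is smaller than any power of $n$ and larger than any power of $\log n$.

Second, we find how the cost depends on the strength of informativeness, in a Gaussian random-intercept submodel with the other parameters known. For each small fixed $\theta\ne0$, root-$n$ estimation is possible. However, the squared error is inflated by $\exp[\{1+o(1)\}\sigma^2\Sigma_b/(8\theta^2)]$ as $\theta\to0$. The inflation levels off at $|\theta|\approx\sigma^2\Sigma_b^{1/2}/(2L)$.

Sections 2 and 3 give the model and estimator, Section 4 states the results, Section 5 reviews related methods, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Method

### 2.1 Model Specification

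Patients are independent and identically distributed. Let $\mathcal X_i$ collect the censoring time $C_i\le\tau$, the baseline visiting covariates $X_i^{\mathcal V}$, and the path of the external outcome covariates $X_i(\cdot)$. The latent variable $U_i\sim\mathcal N(0,1)$ is independent of $\mathcal X_i$. Given $(U_i,\mathcal X_i)$, visits on $[0,C_i]$ form a Poisson process with intensity
$$\eta_i\exp(\gamma^\top X_i^{\mathcal V})\lambda_0(t),\qquad \eta_i=\exp(\mu_0+\sigma U_i),\quad\mu_0=-\sigma^2/2.\tag{1}$$
Write $\Lambda_0(t)=\int_0^t\lambda_0$. The biomarker follows
$$Y_i(t)=\beta_0(t)+\beta^\top X_i(t)+U_i\,\boldsymbol\theta^\top Z_i(t)+e_i(t),\qquad \mathrm E\{e_i(t)\mid U_i,\mathcal X_i\}=0,\tag{2}$$
where $Z_i(t)$ consists of a leading 1 and a subvector of $X_i(t)$. We observe $\mathcal X_i$, all visit times, which visits were measured, and the measured values.

GIVEHR takes $e_i$ to be a Gaussian random effect plus Gaussian noise. It also measures a visit with probability $\Phi\{\alpha^\top X_i^{\mathcal O}(t)+q_i^\top Z_i^{\mathcal O}(t)\}$, where $q_i\mid U_i\sim\mathcal N(\delta U_i,\Sigma_q)$. We drop both specifications.

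### 2.2 Assumptions

Let $T_i$ be the time of the first measurement, with $T_i=\infty$ if there is none. Fix a sufficiently large constant $K$.

**Assumption 2.1 (Design).** The covariates are bounded, the first coordinate $X_{i1}$ of $X_i(t)$ is constant in time, and $\sigma>0$. The function $\lambda_0$ is bounded above and away from zero. The time $C_i$ is bounded away from zero, with $\mathrm{pr}(C_i=\tau)>0$. The eigenvalues of $\mathrm{cov}\{X_i(t)\mid C_i=\tau\}$ are bounded away from zero uniformly in $t$. The Stage 1 estimators below have errors $O_p(n^{-1/2})$, uniformly in $t$ for $\widehat\Lambda_0$.

**Assumption 2.2 (Outcome).** The norms of $\beta$ and $\boldsymbol\theta$ and the total variation of $\beta_0$ are at most $K$.

**Assumption 2.3 (Observation).** Given $(U_i,\mathcal X_i,T_i)$ with $T_i<\infty$:

1. visits in $(T_i,C_i]$ are Poisson with intensity (1) and are independent of $e_i(T_i)$;
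2. $e_i(T_i)$ has mean zero, variance at least $1/K$, and fourth moment at most $K(1+U_i^4)$.

In addition, on $\{U_i\ge0\}$ the first visit is measured with probability at least $1/K$, given $U_i$, $\mathcal X_i$ and the time of that visit.

Ordering up to $T_i$ may thus depend on $U_i$, covariates, past visits and further latent variables unrelated to $e_i$. GIVEHR satisfies items 1 and 2. With bounded covariates it satisfies the positivity condition when $\delta^\top Z_i^{\mathcal O}(t)\ge0$, but may violate it otherwise.

Fix the law of $\mathcal X_i$ and the parameters in (1), subject to Assumption 2.1. We use three classes of laws.

- $\mathcal P$ contains all laws satisfying Assumptions 2.2 and 2.3.
- $\mathcal P(\theta)$ is the subclass with $\boldsymbol\theta=(\theta,0,\ldots,0)^\top$, for $|\theta|\le1$.
- $\mathcal G(\theta)\subset\mathcal P(\theta)$ is the Gaussian random-intercept submodel
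$$Y_i(t)=\beta_1X_{i1}+\theta U_i+\widetilde b_i+\varepsilon_i(t),\qquad|\beta_1|\le1.$$

In $\mathcal G(\theta)$, the variables $\widetilde b_i\sim\mathcal N(0,\Sigma_b)$ and $\varepsilon_i(t)\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent of each other, across visits for $\varepsilon_i$, and of everything else. Their variances are known and positive. Visits are measured independently with a patient-level probability $\omega_i$. Given $(U_i,\mathcal X_i)$, this probability is independent of the visits and has an unknown density on $(0,1)$ with values in $[1/2,3/2]$. The uniform density is the GIVEHR observation model with $\alpha=\delta=0$ and a random intercept of unit variance.

## 3 Three-Stage Estimation

### 3.1 Stage 1: Visiting Process

As in Yang et al. (2026), estimate $\gamma$ by the Andersen–Gill score, $\Lambda_0$ by the Breslow estimator, and $\sigma^2$ by moments. Put $\widehat\mu_0=-\widehat\sigma^2/2$. These estimators use no measurements. Their root-$n$ rate is standard under a rank condition on $X_i^{\mathcal V}$ (Lin et al., 2000; Liang et al., 2009).

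### 3.2 Stage 2: Frequent Visitors

For patients with $C_i-T_i\ge\tau/2$, assign each visit after $T_i$ uniformly at random to one of three groups. Given $(U_i,\mathcal X_i,T_i)$, the counts $M_{i1},M_{i2},M_{i3}$ are independent Poisson variables with mean
$$\lambda_i=\eta_i\nu_i^+,\qquad\nu_i^+=\exp(\gamma^\top X_i^{\mathcal V})\{\Lambda_0(C_i)-\Lambda_0(T_i)\}/3.$$
Let $\mathcal S$ contain those patients with $M_{i1}\ge J=\lceil\log_2n\rceil$.

Let $\ell(m)$ be the digamma function at $m+1$. For $a=2,3$, define
$$V_{ia}=\begin{pmatrix}X_i(T_i)\\ Z_i(T_i)\{\ell(M_{ia})-\log\nu_i^+-\mu_0\}\end{pmatrix}.$$
The term in braces estimates $\sigma U_i$ with bias exponentially small in $\lambda_i$. Write $\widehat V_{ia}$ for the plug-in version.

### 3.3 Stage 3: Longitudinal Outcome Model

Sort $\mathcal S$ by $T_i$ and form disjoint consecutive pairs, discarding one patient if necessary. Let $\Delta$ denote the difference within a pair, and put $Y_i=Y_i(T_i)$. We estimate $\psi=(\beta^\top,\boldsymbol\theta^\top/\sigma)^\top$ by
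$$\widehat\psi=\widehat W^{-1}\sum\Delta\widehat V_3\,\Delta Y,\qquad\widehat W=\sum\Delta\widehat V_3\,\Delta\widehat V_2^\top,\tag{3}$$
where sums run over pairs and $\widehat\psi=0$ if $\widehat W$ is singular. Differencing handles $\beta_0$, and the third count is an instrument for the second. For inference, put
$$\widehat\Gamma=\sum\Delta\widehat V_3\,\Delta\widehat V_3^\top(\Delta Y-\widehat\psi^\top\Delta\widehat V_2)^2.$$

## 4 Asymptotic Properties

Assumption 2.1 holds throughout.

**Theorem 4.1 (Rate).** There is a constant $A$ such that
$$\sup_{\mathcal P}\mathrm{pr}\{|\widehat\psi-\psi|>(\log n)^An_*^{-1/2}\}\to0.$$

**Theorem 4.2 (Asymptotic normality).** For each fixed vector $u\ne0$ and along any sequence of laws in $\mathcal P$,
$$\frac{u^\top(\widehat\psi-\psi)}{(u^\top\widehat W^{-1}\widehat\Gamma\widehat W^{-\top}u)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

For a class $\mathcal Q$, define the minimax error over all possibly randomized estimators by
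$$\mathcal R_n(\mathcal Q)=\inf\Big\{r:\ \sup_{\mathcal Q}\mathrm{pr}(|\widehat\beta_1-\beta_1|>r)\le\tfrac14\text{ for some }\widehat\beta_1\Big\}.$$

**Theorem 4.3 (Minimax rate).** Let $\mathcal Q$ be $\mathcal P$, or $\bigcup_{|\theta|\le1}\mathcal G(\theta)$, or $\mathcal P(\theta)$ for a fixed $0<|\theta|\le1$. Then
$$\mathcal R_n(\mathcal Q)=n^{-1/2}\exp\left[\{1+o(1)\}\frac{L^2}{4\sigma^2}\right].$$

**Theorem 4.4 (Phase transition).** Put
$$E_n(\theta)=\min\left\{\frac{\sigma^2\Sigma_b}{8\theta^2},\ \frac{L^2}{2\sigma^2}\right\}.$$
For every $\xi\in(0,1)$ there are $\theta_\xi>0$ and $n_\xi$ such that, whenever $n\ge n_\xi$ and $1/\log n\le|\theta|\le\theta_\xi$,
$$(1-\xi)E_n(\theta)\le\log\big[n\,\mathcal R_n^2\{\mathcal G(\theta)\}\big]\le(1+\xi)E_n(\theta).$$

The two terms correspond to two groups of patients. To leading order in the exponent, a fraction $\exp\{-L^2/(2\sigma^2)\}$ have about $\log n$ visits or more. A fraction $\exp\{-\sigma^2\Sigma_b/(8\theta^2)\}$ have $|\widetilde b_i|$ beyond $\sigma\Sigma_b/(2|\theta|)$. The effective sample size is that of the larger group.

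The lower bound rests on a periodicity. Shifting $\beta_1$ tilts the law of $\widetilde b_i$ by a linear score. Outside the second group, this score agrees with a sawtooth of period $\sigma\Sigma_b/|\theta|$. Each Fourier mode of the sawtooth amounts to adding a multiple of $2\pi\mathrm i$ to $\log\eta_i$, which leaves the visit rate unchanged. Outside the first group, interpolation converts this imaginary displacement into a real change in ordering.

**Remark 4.1.** The inflation is due to the unknown observation process. If the density of $\omega_i$ in $\mathcal G(\theta)$ is known, so is $\mathrm E(U_i\mid T_i<\infty,\mathcal X_i)$. Subtract $\theta$ times this quantity from $Y_i(T_i)$ and regress on $X_{i1}$. The residual has mean zero and bounded variance, so the error is $O_p(n^{-1/2})$ uniformly in $|\theta|\le1$. The laws used for the lower bounds have ordering densities within $n^{-1/2+o(1)}$ of the uniform density.

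## 5 Existing Methods

### 5.1 IP-Only Methods

Liang et al. (2009) link the outcome linearly to a gamma frailty. Zhou et al. (2013) remove the distributional assumption, and Zhao, Tong and Sun (2012) leave the link unspecified. These root-$n$ methods treat every visit as measured. Restricting them to measured visits multiplies the frailty by an ordering propensity, whose law may here depend on the covariates in an unknown way.

### 5.2 IP+IO Methods

Du et al. (2025) use a logistic ordering model in observed covariates, and Yang et al. (2026) use the probit mixed model. Both are parametric. To our knowledge, the minimax rate without such a model has not been determined.

### 5.3 Latent Regressors and Irregular Estimation

Corrected scores (Nakamura, 1990) and functional differencing (Bonhomme, 2012) eliminate latent variables through exact moment identities. Hoshino (2026) develops such identities for polynomial regressions on random effects. For log Poisson rates, he obtains consistency without a root-$n$ rate.

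Reliance on a shrinking subpopulation is familiar from identification at infinity (Chamberlain, 1986; Andrews and Schafgans, 1998; Khan and Tamer, 2010). Bücker (2026) studies a different weak-signal cost under nonignorable missingness, that of a shadow variable losing relevance.

Several of our tools are borrowed. The digamma correction appears in entropy estimation (Grassberger, 1988), and differencing of neighbours in Yatchew (1997). Identity (S7) is a relative of the formula of Robbins (1956). Periodic perturbations underlie the Stieltjes example for the lognormal moment problem (see Heyde, 1963). Polyanskiy and Wu (2019) use complex analysis for lower bounds in Poisson and related mixtures.

## 6 Discussion

Under our assumptions, visit counts can replace the observation model at a subpolynomial cost. A comparison of (3) with GIVEHR could therefore serve as a check on the probit specification. For the 206,013 participants of Yang et al. (2026), $J=18$, which corresponds to roughly 54 visits after the first measurement. They report median totals of 35 to 65 visits among measured patients.

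The results have limits. We report no simulations. The quantity $\log\log n$ grows slowly, and our least favourable laws alter ordering among extremely infrequent visitors, so the exponents are not finite-sample approximations. Estimator (3) relies on Poisson visiting and on (2) holding for frequent visitors. It does not cover a first test prompted by the current residual. Finally, the upper bound in Theorem 4.4 treats the other parameters as known. Whether its first branch survives their estimation remains open.

# Supplementary Material

## S1 Notation and a Preliminary Lemma

Unsubscripted $c$ and $C$ denote positive constants that may change between lines, and $n$ is always large. Write $A_n\lesssim a_n$ if $|A_n|\le a_n(\log n)^C$ with probability tending to one, uniformly over $\mathcal P$. The $\mathcal N(0,s^2)$ density is $\phi_s$. We use the Chernoff bound $\mathrm{pr}(M\ge j)\le(e\lambda/j)^j$ for $M\sim\mathrm{Poisson}(\lambda)$ and $j\ge\lambda$.

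**Lemma S1.** Let $M\sim\mathrm{Poisson}(\lambda)$ and $\mathcal E(\lambda)=\int_\lambda^\infty t^{-1}e^{-t}\,dt$.

(a) $\mathrm E\,\ell(M)=\log\lambda+\mathcal E(\lambda)$.

(b) If $\lambda\ge1$, then $\mathrm E|\ell(M)-\log\lambda|^4\le C$ and $\mathcal E(\lambda)\,\mathrm{pr}(M\ge J)\le2^{-J}$.

*Proof.* With $\gamma_E$ denoting Euler's constant, $\ell(m)+\gamma_E=\int_0^1(1-x^m)/(1-x)\,dx$. Its expectation is $\int_0^\lambda(1-e^{-t})t^{-1}dt=\log\lambda+\gamma_E+\mathcal E(\lambda)$, which proves (a).

For (b), use $|\ell(m)-\log(m+1)|\le1$ and $|\log x|\le x+1/x$ with $x=(M+1)/\lambda$. We have $\mathrm Ex^4\le C$ and $\mathrm Ex^{-4}\le24\,\mathrm E\{\lambda^4M!/(M+4)!\}\le24$. Finally, $\mathcal E(\lambda)\le e^{-\lambda}$ and $\mathrm{pr}(M\ge J)\le2^{-J}\mathrm E2^M=2^{-J}e^\lambda$. ∎

## S2 Proofs of Theorems 4.1 and 4.2

**Step 1: The selected sample.** Among patients with $C_i-T_i\ge\tau/2$, the quantity $\nu_i^+$ is bounded above and away from zero. Hence
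$$\mathrm{pr}(i\in\mathcal S)\le\mathrm{pr}(\sigma U_i>L-C)+(e/8)^J\lesssim n_*/n,$$
where the last term covers $\lambda_i\le J/8$. Thus $|\mathcal S|\lesssim n_*$.

With probability tending to one, $\max_i|U_i|\le\log n$, all counts are at most $n^2$, and $\min_{\mathcal S}\lambda_i\ge1$. The last claim holds because $n(e/J)^J\to0$. Lemma S1(b) and Assumption 2.1 then give
$$\max_{\mathcal S}|V_{ia}|\lesssim1,\qquad\sum_{\mathcal S}\mathcal E(\lambda_i)\lesssim1,\qquad\max_{\mathcal S}|\widehat V_{ia}-V_{ia}|\lesssim n^{-1/2}.\tag{S1}$$

**Step 2: The design matrix.** Put $V_i^*=\{X_i(T_i)^\top,\sigma U_iZ_i(T_i)^\top\}^\top$ and $W^*=\sum\Delta V^*\Delta V^{*\top}$. We show that $\|W^{*-1}\|\lesssim1/n_*$.

Let $\Sigma(t)=\mathrm{cov}(V_i^*\mid T_i=t,i\in\mathcal S)$. For a unit vector $u=(u_1^\top,u_2^\top)^\top$,
$$\mathrm E\{1(i\in\mathcal S)\,u^\top\Sigma(T_i)u\}=\min_f\mathrm E[1(i\in\mathcal S)\{u^\top V_i^*-f(T_i)\}^2].$$
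Restrict the right side to the event that $C_i=\tau$, the first visit is measured and precedes $1/\log n$, and $\sigma U_i\in[L+c_1,L+c_1+1]$. Choose $c_1$ so large that $\lambda_i\ge2J$ there, so that selection has probability at least $1/2$.

On this event $\eta_i$ is of order $\log n$, so the density of the first visit time is bounded below. By positivity, the sub-density of $(T_i,\sigma U_i)$ given $\mathcal X_i$ is at least $(n_*/n)(\log n)^{-C}$ on the stated rectangle.

Now let $y$ be uniform on the interval for $\sigma U_i$, with midpoint $\bar y$, and independent of the covariates. Given $C_i=\tau$, for each $t$,
$$\mathrm{var}\{u_1^\top X_i(t)+y\,u_2^\top Z_i(t)\}=\mathrm{var}\{u_1^\top X_i(t)+\bar y\,u_2^\top Z_i(t)\}+\tfrac1{12}\mathrm E\{u_2^\top Z_i(t)\}^2.$$
The second term is at least $c|u_2|^2$. The first is at least $c$ when $|u_2|$ is below a small multiple of $1/L$. The sum is therefore at least $c/L^2$, and the smallest eigenvalue of $n\mathrm E\{1(i\in\mathcal S)\Sigma(T_i)\}$ is at least $n_*(\log n)^{-C}$.

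Truncation at $|U_i|=\log n$ gives $n\mathrm E\{1(i\in\mathcal S)|V_i^*|^4\}\lesssim n_*$. By the Jensen and Chebyshev inequalities, $\sum_{\mathcal S}\Sigma(T_i)$ differs from its mean by $\lesssim n_*^{1/2}$, and its largest summand is $\lesssim n_*^{1/2}$.

Given $\mathcal S$ and its measurement times, the pairing is fixed and the $V_i^*$ are independent. The conditional mean of $W^*$ dominates the sum of $\Sigma(T_i)$ over paired patients. Its entries have conditional variances $\lesssim n_*$. This proves the claim.

**Step 3: The estimating equation.** Let $\mathcal F$ be generated by all $(U_i,\mathcal X_i,T_i,M_{i1})$. Given $\mathcal F$, the variables $M_{i2}$, $M_{i3}$ and $e_i(T_i)$ are independent within and between selected patients. By Lemma S1(a), $\bar V_i=\mathrm E(V_{ia}\mid\mathcal F)$ satisfies $|\bar V_i-V_i^*|\le C\mathcal E(\lambda_i)$. Moreover,
$$Y_i-\psi^\top V_{i2}=\beta_0(T_i)-\psi^\top(\bar V_i-V_i^*)+r_i,\qquad r_i=e_i(T_i)-\psi^\top(V_{i2}-\bar V_i).$$
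Given $\mathcal F$, the residual $r_i$ is independent of $V_{i3}$ and has mean zero, variance at least $1/K$ and fourth moment $\lesssim1$.

The pairs occupy disjoint time intervals, so $\sum|\Delta\beta_0|\le K$. With $Q=\sum\Delta V_3\,\Delta r$, the bounds (S1) give
$$\widehat W(\widehat\psi-\psi)-Q\lesssim1+n_*n^{-1/2}.\tag{S2}$$
The right side is smaller than $n_*^{1/2}$ by more than any power of $\log n$.

The conditional mean of $\sum\Delta V_3\Delta V_2^\top$ is $\sum\Delta\bar V\Delta\bar V^\top$, which differs from $W^*$ by $\lesssim1$. Conditional Chebyshev bounds and (S1) yield $\widehat W-W^*\lesssim n_*^{1/2}$ and $Q\lesssim n_*^{1/2}$. Step 2 and (S2) now prove Theorem 4.1.

**Step 4: Normality.** The conditional covariance $\Gamma=\mathrm{cov}(Q\mid\mathcal F)$ dominates $(2/K)\sum\Delta\bar V\Delta\bar V^\top$. Thus all eigenvalues of $\Gamma$ and $W^*$ lie within powers of $\log n$ of $n_*$. The conditional fourth moments of the summands of $Q$ total $\lesssim n_*$. Lyapunov's theorem therefore applies to $u^\top W^{*-1}Q$ given $\mathcal F$.

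By Theorem 4.1 and (S1), the squared differences between the fitted pair residuals and $\Delta r$ sum to $\lesssim1$. The Cauchy–Schwarz and Chebyshev inequalities give $\widehat\Gamma-\Gamma\lesssim n_*^{1/2}$. The relative errors in $\widehat W$ and $\widehat\Gamma$, and the standardized remainder in (S2), all vanish faster than any power of $\log n$. This proves Theorem 4.2. ∎

## S3 Lower Bounds

In Sections S3 and S4 we condition on a patient's covariates. Write
$$x=X_{i1},\qquad\vartheta=\theta/\sigma,\qquad\nu=\exp(\gamma^\top X_i^{\mathcal V})\Lambda_0(C_i),\qquad v=\log(\eta_i\nu).$$
The density $g$ of $v$ is normal, with variance $\sigma^2$ and bounded mean. The number of visits is Poisson with mean $e^v$. Adding the known quantity $\vartheta(\mu_0+\log\nu)$ to the outcome replaces $\theta U_i$ by $\vartheta v$. All bounds are uniform in the covariates, and constants may depend on $\xi$.

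**Proposition S1.** Fix $\xi\in(0,1)$. For all large $n$:

(A) $\log[n\mathcal R_n^2\{\mathcal G(\theta)\}]\ge(1-\xi)E_n(\theta)$, uniformly over $1/\log n\le|\theta|\le\theta_\xi$, for some $\theta_\xi>0$;

(B) $\log[n\mathcal R_n^2\{\mathcal P(\theta)\}]\ge(1-\xi)L^2/(2\sigma^2)$, for fixed $0<|\theta|\le1$.

*Proof.* **Step 1: Two laws.** Put $(s^2,w_0)=(\Sigma_b,1)$ in case (A) and $(s^2,w_0)=(L^3,L^{-6})$ in case (B). We may assume $1/(\sigma\log n)\le|\vartheta|\le s$. Define
$$E=\min\Big\{\frac{s^2}{8\vartheta^2},\frac{L^2}{2\sigma^2}\Big\},\qquad\rho^2=\frac{4e^{(1-\xi)E}}n,\qquad H=\frac{\log n}{L^9},\qquad R=L^7,$$
$$z_0=\log H+1-R,\qquad I=[z_0,z_0+\tfrac18),\qquad\mathcal B=[-2L,\log H].$$
Let $w(v)=1$ on $I$ and $w(v)=w_0$ elsewhere.

The outcomes are $b+\varepsilon_i(t)$, where $b$, $\omega$ and the visits are independent given $v$.

- Under $P_0$, the intercept $b$ comes from an *active* component $\mathcal N(\vartheta v,s^2)$ with probability $w(v)$, and otherwise from $\mathcal N(\vartheta v,\Sigma_b)$. The probability $\omega$ is uniform. Thus $\beta_1=0$.
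- Under $P_1$, the active mean is increased by $\rho x/w(v)$, so $\beta_1=\rho$. The density of $\omega$ is $1+\rho x\,h_1(v)h_2(\omega)$.

We construct $h_1$ supported on $I$ and $h_2$ with integral zero, such that $\sup|h_1h_2|\le n^{o(1)}$. Both laws then belong to the required class. In case (B), the residual fourth moment is bounded off $I$ because $w_0s^4=1$. On $I$ it is $O(L^6)$, while $|U_i|$ is of order $L^7$.

Let $m$ count visits and $k$ count measurements. Reveal the component, and reveal $b$ whenever $k\ge1$. The original data can be generated from these variables by a rule common to both laws, so it suffices to compare the enlarged observations.

The laws agree on the inactive component, which has no mass on $I$. On the active component, $P_0$ has sub-density
$$p(m,k,b)=\frac1{m+1}\int w(v)g(v)F_v\,dv,\qquad F_z=\frac{\exp(mz-e^z)}{m!}\,\phi_s(b-\vartheta z)^{1(k\ge1)}.$$
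Note that $F_z$ is entire in $z$. Put $\|f\|^2=\sum_{0\le k\le m}\int|f|^2/p\;db$, with no integral when $k=0$.

**Step 2: A periodic score.** Let $l_0=\lceil L^3\rceil$ and $\xi'=\xi/6$. Take the $2\pi$-periodic function equal to $y$ on $(-\pi,\pi)$, and convolve it with the probability kernel proportional to $\cos^{2l_0}(y/2)$. The result is a real odd trigonometric polynomial $A(y)=\sum_{|l|\le l_0}\alpha_le^{\mathrm ily}$, with $|A|\le\pi$ and $|\alpha_l|\le\pi$.

The kernel is symmetric and has mass at most $e^{-cL^3}$ outside $[-\pi\xi',\pi\xi']$. Hence $|A(y)-y|\le2\pi e^{-cL^3}$ for $|y|\le(1-\xi')\pi$. Set
$$S(y)=y/s^2,\qquad\widetilde S(y)=A(2\pi\vartheta y/s^2)/(2\pi\vartheta).$$
For $|y|\le(1-\xi')s^2/(2|\vartheta|)$, these differ by at most $e^{-cL^3}/|\vartheta|$. Elsewhere $|\widetilde S|\le2|S|$. A Gaussian tail bound, with $(1-\xi')^3\ge1-\xi/2$, gives
$$\int(S-\widetilde S)^2\phi_s\le Ce^{-(1-\xi/2)E}.\tag{S3}$$

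Completing the square shows that
$$\phi_s(y)\widetilde S(y)=\sum_lc_l\,\phi_s(y-2\pi\mathrm il\vartheta),\qquad c_l=\frac{\alpha_l}{2\pi\vartheta}e^{-2\pi^2l^2\vartheta^2/s^2}.$$
Here $c_{-l}=\overline{c_l}$ and $\sum|c_l|\le CL^3\log n$. Integrating over $y$ gives $\sum c_l=0$, since $\widetilde S$ is odd. The Poisson factor in $F_z$ has period $2\pi\mathrm i$, so
$$\sum_lc_lF_{v+2\pi\mathrm il}=1(k\ge1)\,F_v\,\widetilde S(b-\vartheta v).\tag{S4}$$

**Step 3: The ordering perturbation.** Let $m_0=\lceil e^2H\rceil$, and let $\mathsf P_j$ be the Legendre polynomials on $[0,1]$ with $\mathsf P_j(1)=1$. Define
$$h_2(\omega)=-\sum_{j=1}^{m_0}(2j+1)\mathsf P_j(0)\mathsf P_j(\omega).$$
Then $|h_2|\le(m_0+1)^2$. For any polynomial $f$ of degree at most $m_0$, orthogonality gives $\int h_2f=\int f-f(0)$. In particular $\int h_2=0$. Put
$$a_{mk}=(m+1)\int_0^1h_2(\omega)\binom mk\omega^k(1-\omega)^{m-k}d\omega,\qquad G_z=\frac{a_{mk}F_z}{m+1}.$$
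We have $|a_{mk}|\le(m_0+1)^2$ always, and $a_{mk}=1$ for $1\le k\le m\le m_0$.

To bound $\|G_z\|$, restrict the integral defining $p$ to $\log(m+1)\le v\le\log(m+1)+1$. There both $g$ and the Poisson factor are at least $e^{-C(m+1)}$. Also,
$$\int\frac{|\phi_s(b-\vartheta z)|^2}{\phi_s(b-\vartheta v)}\,db=e^{\vartheta^2|z-v|^2/s^2}\le e^{2|z|^2+C(m+1)}.$$
Convexity of $y\mapsto1/y$ and the inequality $\sum_my^{2m}/(m!)^2\le e^{2y}$, for $y\ge0$, yield
$$\|G_z\|^2\le w_0^{-1}(m_0+1)^4\exp\{2|z|^2+C(1+|e^z|)\}.$$
On the circle $|z-z_0|=R$ we have $|z|\le2R$ and $|e^z|\le eH$. Since $R^2=o(H)$, it follows that $\|G_z\|\le e^{CH}$ there.

**Step 4: Interpolation from real points.** Let $D=\lceil RHL\rceil$. For $0\le t<1/(8D)$, take the nodes
$$z_{jt}=z_0+t+j/(8D),\qquad0\le j<D.$$
As $t$ varies, these cover $I$ exactly once. Let $\mathsf L_{jt}$ be their Lagrange basis polynomials, and put $\Pi_t(z)=\prod_j(z-z_{jt})$.

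Consider $z=v+2\pi\mathrm il$ with $v\in\mathcal B$ and $|l|\le l_0$. Since $0\le v-z_0\le R-1$ and $l_0^2=o(R)$, we have $|z-z_0|\le R-3/4$. The residue theorem gives Hermite's formula
$$G_z-\sum_j\mathsf L_{jt}(z)G_{z_{jt}}=\frac1{2\pi\mathrm i}\oint_{|\zeta-z_0|=R}\frac{\Pi_t(z)}{\Pi_t(\zeta)}\,\frac{G_\zeta}{\zeta-z}\,d\zeta.$$
The ratio of node polynomials has modulus at most $\{(R-5/8)/(R-1/8)\}^D\le e^{-D/(2R)}$. By Minkowski's inequality, the left side has norm at most $CR\,e^{-HL/2+CH}\le e^{-H}$. Moreover,
$$|\mathsf L_{jt}(z)|\le\frac{(8DR)^{D-1}}{j!\,(D-1-j)!}\le(16eR)^D=n^{o(1)},$$
because $D\log R=O(\log n\cdot\log L/L)$.

Define $h_1$ on $I$ by
$$g(z_{jt})h_1(z_{jt})=-8D\int_{\mathcal B}\sum_lc_l\,\mathsf L_{jt}(v+2\pi\mathrm il)\,g(v)\,dv.$$
It is real by conjugate symmetry. Since $1/g\le e^{CR^2}$ on $I$, we have $\sup|h_1h_2|\le n^{o(1)}$, as required in Step 1. Averaging the interpolation bound over $t$ and applying (S4) gives
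$$\Big\|\int_Ig\,h_1G_v\,dv+\frac{1(k\ge1)\,a_{mk}}{m+1}\int_{\mathcal B}g\,F_v\,\widetilde S(b-\vartheta v)\,dv\Big\|\le e^{-H}\sum_l|c_l|.\tag{S5}$$

**Step 5: The divergence.** On the active component, the likelihood ratio for the complete data, including $v$, $\omega$ and $b$, is
$$(1+\rho x\,h_1h_2)\exp\{\kappa S-\kappa^2/(2s^2)\},\qquad\kappa=\rho x/w(v),$$
with $S$ evaluated at $b-\vartheta v$. It equals $1+\rho x(h_1h_2+S/w)$ plus a remainder whose $L^2(P_0)$ norm is at most
$$C\rho^2w_0^{-2}(1+\sup|h_1h_2|)\le n^{-1+o(1)}.$$
Conditional expectation contracts this norm. The $\chi^2$ divergence of the enlarged observations is therefore at most $C\rho^2\|f\|^2+n^{-2+o(1)}$, where
$$f=\int_Ig\,h_1G_v\,dv+\frac{1(k\ge1)}{m+1}\int g\,F_v\,S(b-\vartheta v)\,dv.$$

By (S5) and the Cauchy–Schwarz inequality,
$$\|f\|^2\le\frac2{w_0}\,\mathrm E\big[1(k\ge1)\{S(y)-1_{\mathcal B}(v)\,a_{mk}\widetilde S(y)\}^2\big]+e^{-H}.\tag{S6}$$
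In this expectation, $v\sim g$, $m\mid v\sim\mathrm{Poisson}(e^v)$, $k$ is uniform on $\{0,\ldots,m\}$, and $y\sim\mathcal N(0,s^2)$ independently. There are three contributions.

- If $v\notin\mathcal B$, the contribution is at most $s^{-2}\mathrm{pr}(v\notin\mathcal B)\le C\exp\{-(1-\xi/2)L^2/(2\sigma^2)\}$, since $\log H=L-9\log L$.
- If $v\in\mathcal B$ and $m\le m_0$, then $a_{mk}=1$ for $k\ge1$, and (S3) applies.
- The event $v\in\mathcal B$, $m>m_0$ has probability at most $e^{-H}$. Its contribution is at most $e^{-H}(\log n)^C$, which is negligible.

Thus $\|f\|^2\le Cw_0^{-1}e^{-(1-\xi/2)E}$. After averaging over covariates,
$$\chi^2(P_1,P_0)\le\frac{Ce^{-\xi E/2}}{nw_0}+n^{-2+o(1)}\le\frac1{2n}.$$
The last inequality holds in case (A) for small $\theta_\xi$ and large $n$. It holds in case (B) because $E=L^2/(2\sigma^2)$ eventually.

For $n$ patients the divergence is at most $e^{1/2}-1<1$, so the total variation distance is below $1/2$. No estimator can then have error at most $r<\rho/2$ with probability at least $3/4$ under both laws. Hence $\mathcal R_n\ge\rho/2$. ∎

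## S4 An Estimator Based on Extreme Outcomes

**Proposition S2.** Fix an integer $k\ge1$ and put $s^2=\Sigma_b+\sigma_\varepsilon^2/k$. Suppose $|\theta|\le\min(1,\sigma)$ and $\Sigma_b/(8\vartheta^2)\le L^2/(2\sigma^2)$. Then, uniformly for large $n$,
$$n\mathcal R_n^2\{\mathcal G(\theta)\}\le C|\vartheta|\exp\{s^2/(8\vartheta^2)\},$$
where $C$ may depend on $k$.

*Proof.* By changing the sign of the outcome, assume $\vartheta>0$. The hypothesis gives $\vartheta\ge c/L$. Apply Theorem 4.1 to half of the patients to obtain $\widetilde\beta_1$. With probability tending to one, $\beta'=\beta_1-\widetilde\beta_1$ satisfies $|\beta'x|\le\vartheta$ for all possible $x$. Condition on this half and use the other.

Split each follow-up period into two parts of equal $\Lambda_0$-measure. Let $\mathcal A$ be the event that the first part has at least $k$ visits and that the first $k$ are all measured. Let $\bar Y$ be the mean of those measurements minus $\widetilde\beta_1x$. Let $M$ be twice the number of visits in the second part.

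Given $v$, the covariates and $\mathcal A$, the variables $\bar Y$ and $M$ are independent, with
$$\bar Y\sim\mathcal N(\beta'x+\vartheta v,s^2),\qquad\mathrm EM=e^v,\qquad\mathrm EM^2=e^{2v}+2e^v.$$
Also $\mathrm{pr}(\mathcal A\mid v,\mathcal X_i)\ge c$ for $0\le v\le1$.

Put $d=s^2/(2\vartheta)$. For every real $y$,
$$e^v\,\phi_s(y-d-\vartheta v-\beta'x)=e^{(y-\beta'x)/\vartheta}\,\phi_s(y+d-\vartheta v-\beta'x).\tag{S7}$$
Define
$$A_1=1_{\mathcal A}\,M\,1(0\le\bar Y+d\le\vartheta),\qquad A_2=1_{\mathcal A}\,e^{(\bar Y-d)/\vartheta}\,1(0\le\bar Y-d\le\vartheta).$$
Integrating (S7) over $0\le y\le\vartheta$ gives $\mathrm E(A_1e^{\beta'x/\vartheta}-A_2\mid\mathcal X_i)=0$, whatever the density of $\omega$.

For such $y$, both normal densities in (S7) are at most $C\phi_s(d)e^{|v|/2}$. For $0\le v\le1$ they are at least $c\,\phi_s(d)$. With $q=\vartheta\exp\{-s^2/(8\vartheta^2)\}$, this gives
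$$\mathrm E(A_1\mid\mathcal X_i)\ge cq,\qquad\mathrm E(A_1^2+A_2^2\mid\mathcal X_i)\le Cq.$$

The function $\Psi(t)=\sum_ix_i(A_{i1}e^{tx_i/\vartheta}-A_{i2})$ is nondecreasing. If $r>0$ and $r|x|\le\vartheta$ for all $x$, then
$$\pm\mathrm E\Psi(\beta'\pm r)\ge cnqr/\vartheta,\qquad\mathrm{var}\,\Psi(\beta'\pm r)\le Cnq.$$
Take $r=C'\vartheta(nq)^{-1/2}$ with $C'$ large. This is admissible because $q\ge e^{-CL^2}$. By Chebyshev's inequality, $\Psi(\beta'-r)<0<\Psi(\beta'+r)$ with probability at least $7/8$. Adding a root of $\Psi$ to $\widetilde\beta_1$ gives $\mathcal R_n\le r$, which is the stated bound. ∎

## S5 Proofs of Theorems 4.3 and 4.4

For Theorem 4.3, each class is contained in $\mathcal P$, so Theorem 4.1 gives the upper bound. Proposition S1(B) gives the lower bound for $\mathcal P(\theta)$ and hence for $\mathcal P$. For the Gaussian union, apply Proposition S1(A) at $\theta=1/\log n$. In each case $\xi$ is arbitrary.

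For Theorem 4.4, the lower bound is Proposition S1(A). If $E_n(\theta)=L^2/(2\sigma^2)$, Theorem 4.1 gives
$$\log(n\mathcal R_n^2)\le E_n(\theta)+2AL\le(1+\xi)E_n(\theta)$$
for large $n$. Otherwise, apply Proposition S2 with $k$ so large that $s^2\le(1+\xi)\Sigma_b$, and decrease $\theta_\xi$ until $C|\vartheta|\le1$. Then
$$\log(n\mathcal R_n^2)\le(1+\xi)\frac{\sigma^2\Sigma_b}{8\theta^2}=(1+\xi)E_n(\theta).\qquad∎$$
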